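# Shortest Constraint Horizons in Model Predictive Control under a Bounded Cost of Tightening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for how many prediction steps Model Predictive Control (MPC) must enforce a control-invariant safe set when a sufficiently long tail of the prediction is subject only to a larger set. The setting is nominal discrete-time control under two assumptions: the optimal safe cost is at most $\gamma$ times the current state cost, and tightening the larger set to the safe one adds at most $\kappa$ times that state cost. Fix $\kappa>1$ and let $\gamma$ grow. Up to additive constants, the shortest constraint horizon that guarantees a suboptimality bound for all such problems is $(1+\ln\kappa)\gamma$ if one input of each plan is applied, $2\sqrt{(\kappa-1)\gamma}$ for the best fixed number of inputs, and $\ln\gamma/\ln\frac{\kappa}{\kappa-1}$ if that number depends on the plan. The last value is optimal among all controllers that consult the safe set only over their constraint horizon, and we compute their best guarantee exactly. For linear dynamics, convex constraints and quadratic costs, $8\kappa+1$ constrained steps suffice for every $\gamma$. With $M$ steps the relative loss is then at most $(1+o(1))\kappa/M$ as $M/\kappa\to\infty$, which for integer $\kappa$ is optimal among bounds independent of $\gamma$.

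## I. Introduction

Model Predictive Control (MPC) [1] replaces one infinite-horizon problem by a sequence of finite-horizon ones. Suboptimality analysis asks how long the horizon must be for the closed-loop cost to stay within a given factor of the optimum.

Without terminal ingredients, the answer is usually expressed through a cost-controllability constant $\gamma$, which measures the duration of the task. Stability and performance estimates of this type were developed in [2]–[4]. The linear program of [5], solved in [6], gives horizons of order $\gamma\ln\gamma$. Applying several inputs of each plan reduces the growth to linear [6], and the number of inputs, or the contraction time, can be selected online [7], [8]. Inexact terminal costs are treated in [9], [10]. For a terminal cost that violates the control Lyapunov inequality by a small relative amount $\epsilon$, the sufficient horizon in [9, Theorem 7] is about $\gamma\ln(\gamma\epsilon)$. It is again of order $\gamma$ once $\gamma\epsilon$ exceeds one by a fixed margin.

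Safety-critical control [11], [12] motivates a second horizon, because safety constraints are often the expensive part of the optimization. Do Nascimento, Wang, Papachristodoulou and Margellos proposed to enforce them only during the first $M$ steps [13], and to constrain the remaining predictions by a larger set [14]. Their horizon-explicit certificates in [14] assume exponential envelopes on the optimal predicted costs, and uniform verification of these envelopes is left open. The resulting constraint horizon [14, Proposition 4] diverges as the assumed decay becomes slow. The main promise of this architecture therefore remains to be established: can a long relaxed tail make the constraint horizon much shorter than the task?

We answer this question under cost controllability and a bound $\kappa$ on the cost of tightening, which quantifies how well the larger set approximates the safe one. There are three contributions, summarized in Table I. First, we find the shortest constraint horizon for the scheme of [14] and for its variants with a fixed control horizon. The former needs order $\gamma$ steps however long the tail is. Second, we compute the exact worst-case performance attainable by any controller with constraint horizon $M$. It is approached by the optimization problem of [14] with different replanning times, and requires only order $\ln\gamma$ steps. Third, we remove the dependence on $\gamma$ altogether for convex quadratic problems.

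**Table I.** Shortest worst-case constraint horizon for fixed $\kappa>1$, large $\gamma$ and a sufficiently long prediction horizon.

| Problems | Controller | Constraint horizon |
|---|---|---|
| Nonlinear | One input per plan, as in [14] | $(1+\ln\kappa)\gamma+O(1)$ |
| Nonlinear | Best fixed control horizon | $2\sqrt{(\kappa-1)\gamma}+O(1)$ |
| Nonlinear | Best of all controllers | $\ln\gamma/\ln\frac{\kappa}{\kappa-1}+O(1)$ |
| Convex quadratic | Algorithm 1 with restarts | at most $8\kappa+1$ |

Several ideas are borrowed. The failure behind the first row is the horizon effect known from game-tree search [15]. The lower bounds for arbitrary controllers use hidden routes, as in online path planning [16], and Yao's averaging argument [17]. Algorithm 1 selects among staggered replanning grids, a device related to averaging fixed horizon control [18]. All results concern the nominal system and exact minimizers. The prediction horizon still grows with $\gamma$, and we do not claim that its length is optimal.

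Section II states the problem, and Section III collects the Relaxed Dynamic Programming (RDP) estimates. Upper and lower bounds are given in Sections IV and V. Section VI contains an example and Section VII concludes. Proofs are in the Appendix.

## II. Problem Formulation

Consider the system

$$x_{k+1}=f(x_k,u_k),\qquad u_k\in\mathcal U, \tag{1}$$

with running cost $l\ge0$ and sets $0\in\mathcal X_1\subseteq\mathcal X_2\subseteq\mathbb R^{n_x}$. A trajectory is *safe* if it stays in $\mathcal X_1$. For integers $n,h\ge0$, define

$$
\begin{aligned}
V_n^h(x):=\min\ &\sum_{j=0}^{n-1}l(x(j),u(j))\\
\text{subject to }\ &x(0)=x,\quad x(j+1)=f(x(j),u(j)),\quad u(j)\in\mathcal U,\\
&x(j)\in\mathcal X_1\ \text{ for }1\le j\le\min\{h,n\},\\
&x(j)\in\mathcal X_2\ \text{ for }1\le j\le n.
\end{aligned}\tag{2}
$$

Thus $V_n^0$ is the relaxed value and $V_n^n$ is the fully constrained one. Let $V_\infty(x)$ be the infimal cost of infinite safe trajectories from $x$. Then $V_n^0\le V_n^h\le V_n^n\le V_\infty$.

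The heterogeneously constrained MPC (HC-MPC) solves (2) with prediction horizon $n=N$ and *constraint horizon* $h=M$, where $1\le M\le N$. With *control horizon* $m\le M$, it applies $m$ inputs of a minimizer and then solves the problem again. The scheme of [14] has $m=1$ and, in the notation used there, $M=N-\tilde N+1$. The closed-loop cost is $J_\infty(x_0)=\sum_{k\ge0}l(x_k,u_k)$.

**Assumption 1 (Well-posedness).** The set $\mathcal X_1$ is control invariant, and the minima in (2) are attained for $x\in\mathcal X_1$. There is a state cost $\sigma$, bounded above and below on $\mathcal X_1$ by $\mathcal K_\infty$ functions of $|x|$, such that $l(x,u)\ge\sigma(f(x,u))$ whenever $x$ and $f(x,u)$ lie in $\mathcal X_1$.

Each step is thus charged for the state it reaches. A cost $x^\top Qx+u^\top Ru$ takes this form when the state penalty is moved to the successor. This changes infinite-horizon costs only by the constant $x_0^\top Qx_0$.

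**Assumption 2 (Cost controllability).** $V_\infty(x)\le\gamma\sigma(x)$ for all $x\in\mathcal X_1$.

**Assumption 3 (Bounded cost of tightening).** $V_n^n(x)\le V_n^0(x)+\kappa\sigma(x)$ for all $x\in\mathcal X_1$ and $n\ge1$.

Assumption 3 is an additive, multi-step counterpart of the constant $\delta$ in [14]. Neither assumption involves the chosen horizons. Informally, $\gamma$ is the length of the task and $\kappa$ is the delay caused by the safety constraint. Assumption 2 implies Assumption 3 with $\kappa=\gamma$, and our interest is in $\kappa\ll\gamma$. We take $1<\kappa\le\gamma$ throughout.

Let $\mathcal P(\gamma,\kappa)$ be the class of problems satisfying Assumptions 1–3. Its *convex quadratic* subclass $\mathcal Q(\gamma,\kappa)$ consists of those with linear $f$, convex $\mathcal U,\mathcal X_1,\mathcal X_2$, and $l(x,u)=|Cx+Du|^2$.

To compare arbitrary controllers, let $\mathcal R_M(x)$ be the set of states reachable from $x$ in at most $M$ steps without leaving $\mathcal X_2$.

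**Definition 1.** A controller *has constraint horizon $M$* if $u_k$ depends on $\mathcal X_1$ only through the sets $\mathcal X_1\cap\mathcal R_M(x_i)$, $i\le k$. It may use all other problem data, the past trajectory and randomization. It *guarantees* $\alpha>0$ on a class if, for every problem in the class and every $x_0\in\mathcal X_1$, the closed loop is almost surely safe and

$$\alpha\,\mathbb E J_\infty(x_0)\le V_\infty(x_0).$$

All controllers that we construct are deterministic. Randomization is allowed only to strengthen the lower bounds.

## III. Closed-Loop Bounds Based on Relaxed Dynamic Programming

We use a version of the multi-step RDP argument [4], [6].

**Lemma 1.** Let Assumptions 1 and 2 hold and let $\alpha>0$. Suppose that a safe trajectory and times $0=k_0<k_1<\cdots$ satisfy

$$V_\infty(x_{k_{i+1}})+\alpha\sum_{k=k_i}^{k_{i+1}-1}l(x_k,u_k)\le V_N^M(x_{k_i}),\qquad i\ge0. \tag{3}$$

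Then

$$V_N^M(x_0)\le V_\infty(x_0)\le J_\infty(x_0)\le V_N^M(x_0)/\alpha, \tag{4}$$

and $\sum_{k\ge1}\sigma(x_k)\le(\gamma/\alpha)\sigma(x_0)$.

The last inequality gives stability of the origin and convergence to it. Every guarantee in Section IV is obtained through (3), and so includes these conclusions.

For a minimizer of $V_N^M(x)$ with states $x(j)$, write

$$W=V_N^M(x),\qquad \lambda_j=l(x(j-1),u(j-1)),\qquad s_j=\lambda_1+\dots+\lambda_j,$$

with $s_0=0$. Set

$$\rho=\frac{\gamma}{1+\gamma},\qquad \kappa_N=\kappa+\gamma\rho^{N-M}.$$

**Lemma 2.** Let Assumptions 1–3 hold. For $1\le j\le M$,

$$V_\infty(x(j))\le\min\{\gamma\lambda_j,\ W-s_j+\kappa_N\lambda_j\}, \tag{5}$$

$$W-s_j\le\rho^jW. \tag{6}$$

The prediction horizon enters these estimates only through $\kappa_N$. This constant tends to $\kappa$ as $N\to\infty$, and is at most $\kappa+1$ when $N\ge M+(1+\gamma)\ln\gamma$. By (5), replanning at step $j$ can reveal an extra cost of $\kappa_N\lambda_j$. Replanning should therefore take place where the running cost is small compared with the cost already incurred.

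## IV. Closed-Loop Performance Upper Bounds

### A. Fixed control horizon

Define the strictly decreasing sequence

$$r_1=\gamma,\qquad r_j=\min\{\rho r_{j-1},\ r_{j-1}-1/\kappa\}. \tag{7}$$

**Theorem 1.** The following hold on $\mathcal P(\gamma,\kappa)$.

(i) HC-MPC with control horizon $m$ guarantees

$$\alpha=1-\frac{\kappa_N\gamma}{\gamma+(m-1)(M-m+1)} \tag{8}$$

whenever this number is positive.

(ii) If $r_M<1$, then HC-MPC with $m=1$ guarantees some $\alpha>0$ for all sufficiently large $N$.

### B. Plan-dependent control horizon

For $\alpha\in[0,1]$, define

$$a_0=0,\qquad a_j=\max\left\{\frac{1+\gamma a_{j-1}}{\gamma+\alpha},\ \frac{\kappa a_{j-1}}{\kappa-1+\alpha}\right\}. \tag{9}$$

By induction, $a_M$ is continuous in $(\alpha,\kappa)$ and strictly decreasing in $\alpha$. At $\alpha=1$ it equals $1-\rho^M<1$. Let $\alpha_M(\gamma,\kappa)$ be the unique $\alpha\in(0,1)$ with $a_M=1$ if there is one, and zero otherwise. It depends continuously on $\kappa$.

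**Theorem 2.** The following hold on $\mathcal P(\gamma,\kappa)$.

(i) Suppose that $\alpha=\alpha_M(\gamma,\kappa_N)>0$. Every optimal plan has an index $m\in\{1,\dots,M\}$ with

$$\alpha s_m+\min\{\gamma\lambda_m,\ W-s_m+\kappa_N\lambda_m\}\le W. \tag{10}$$

HC-MPC with this choice of control horizon guarantees $\alpha$.

(ii) Let $M\ge2$. Choose $m\in\{1,\dots,M\}$ to minimize $\lambda_m/s_m$, with $m=1$ if $s_1=0$. Whenever the following number is positive, this rule guarantees

$$\alpha=1-\kappa_N\left(1-(1+\gamma)^{-1/(M-1)}\right)\ \ge\ 1-\frac{\kappa_N\ln(1+\gamma)}{M-1}. \tag{11}$$

The rule in (ii) uses only the planned costs and requires no knowledge of $\gamma$ or $\kappa$.

**Remark 1.** The optimization may still be repeated at every step. If both horizons are shortened by one at each step between the selected times, the remainder of the old plan stays optimal. What must be postponed is the advance of the end of the constrained window.

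### C. Convex quadratic problems

In a general problem, a small increase in optimal cost can come with an entirely different plan. Convexity and a quadratic cost exclude this, and the next scheme exploits that fact. Choose integers $w>4\kappa$ and $P\ge1$ with $(P+1)w-1\le M$, and set

$$\eta=\frac{\kappa}{P(\sqrt w-2\sqrt\kappa)^2}. \tag{12}$$

**Algorithm 1 (One run with end time $N$).**

1. At $t_0=0$, solve $V_N^M(x_0)$. Split the steps $1,\dots,N$ into consecutive blocks of length $w$, the last possibly shorter. Group the blocks by their index modulo $P$ and select a group of least planned cost. Call its blocks $I_1,I_2,\dots$, in increasing order. Set $k=1$.
2. If $t_{k-1}+M\ge N$, follow the current plan to time $N$ and stop.
3. Otherwise, let $t_k\in I_k$ be a step of least cost in the current plan. Follow the plan to $x_{t_k}$ and solve $V_{N-t_k}^M(x_{t_k})$. Increase $k$ and return to step 2.

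**Theorem 3.** The following hold on $\mathcal Q(\gamma,\kappa)$.

(i) Algorithm 1 is well defined and safe, and

$$\sum_{k=0}^{N-1}l(x_k,u_k)\le(1+\eta)V_N^M(x_0). \tag{13}$$

This part does not use Assumption 2.

(ii) Let $\alpha>0$ satisfy

$$(1+\eta)\alpha\le1-(1+\alpha/\gamma)^{-N}. \tag{14}$$

Let $S_t$ be the cost of the first $t$ steps of a run. There is a first $t\in\{1,\dots,N\}$ with $\alpha S_t+\gamma\sigma(x_t)\le V_N^M(x_0)$. Starting a new run at that time, and repeating, guarantees $\alpha$.

Condition (14) has a positive solution if $N>(1+\eta)\gamma$. Every positive $\alpha<1/(1+\eta)$ satisfies it for large $N$. The choice $P=1$, $w=\lfloor4\kappa\rfloor+1$ uses at most $8\kappa+1$ constrained steps, whatever the value of $\gamma$ and the dimension. For large $M/\kappa$, the choice $w=\lceil\kappa^{1/3}M^{2/3}\rceil$, $P=\lfloor M/w\rfloor-1$ gives

$$\eta=\frac{\kappa}{M}\left(1+O\big((\kappa/M)^{1/3}\big)\right). \tag{15}$$

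## V. Closed-Loop Performance Lower Bounds

### A. Fixed control horizon

We say that HC-MPC *stalls* if, from some $x_0\in\mathcal X_1$ and for every choice of minimizers, its closed loop is periodic and avoids the origin. Then $J_\infty(x_0)=\infty$.

**Theorem 4.**

(i) If $r_M>1$, there is a problem in $\mathcal P(\gamma,\kappa)$ on which HC-MPC with $m=1$ stalls for every $N\ge M$.

(ii) If $(m-1)(M-m+1)\le(\kappa-1)(\gamma-M-\kappa)$, the same conclusion holds for control horizon $m$.

(iii) If $\kappa\ge2$ and $M\le\gamma-2$, there is a problem in $\mathcal Q(\gamma,\kappa)$ on which HC-MPC with $m=1$ stalls for every $N\ge M+2$.

In each case the optimizer spends time in order to move an unsafe shortcut just beyond the constrained window. It makes the same decision at every update.

### B. Arbitrary controllers

**Theorem 5.**

(i) No controller with constraint horizon $M$ guarantees any $\alpha>\alpha_M(\gamma,\kappa)$ on $\mathcal P(\gamma,\kappa)$.

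(ii) Let $\kappa$ be an integer and $\alpha>\max\{0,1-\kappa/M\}$. For all sufficiently large $\gamma$, no controller with constraint horizon $M$ guarantees $\alpha$ on $\mathcal Q(\gamma,\kappa)$.

The problems used for Theorems 4 and 5 are worst-case constructions whose cost depends only on the successor state. The nonlinear ones have finite or countable constraint sets in the plane. The convex ones have polytopic constraints, and their dimension depends on the parameters.

### C. Sharp horizon selection

**Corollary 1.**

(i) The supremum of the values guaranteed on $\mathcal P(\gamma,\kappa)$ by controllers with constraint horizon $M$ is $\alpha_M(\gamma,\kappa)$, where zero means that no guarantee exists. For integer $\kappa$, it is positive exactly when

$$M>\kappa+\frac{\ln(\gamma/\kappa)}{\ln(\kappa/(\kappa-1))}. \tag{16}$$

(ii) The entries of Table I hold, with $O(1)$ terms depending only on $\kappa$.

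(iii) For fixed $\kappa$ and $\alpha\in(0,1)$, the shortest constraint horizon that guarantees $\alpha$ on $\mathcal P(\gamma,\kappa)$ is

$$\frac{\ln\gamma}{\ln(\kappa/(\kappa-1+\alpha))}+O(1).$$

For large $N$, the rule of Theorem 2(ii) attains it up to an additive constant independent of $\gamma$.

(iv) For integer $\kappa$, the supremum of the values that can be guaranteed on $\mathcal Q(\gamma,\kappa)$ for every $\gamma$ is $1-(1+o(1))\kappa/M$ as $M/\kappa\to\infty$.

## VI. An A Priori Example

The gap between linear and logarithmic horizons already appears for a robot with a single obstacle. Let $L\ge3$ be an integer and take

$$x^+=x+u,\qquad \mathcal U=\{0,\pm e_1,\pm e_2\},\qquad l(x,u)=|x+u|^2+|u|^2,\qquad \sigma(x)=|x|^2.$$

The set $\mathcal X_2$ consists of the integer points of the corridor

$$(0,L)\to(L,L)\to(L,0)\to(0,0),$$

together with the three bypass points $(i,L+1)$, $L-2\le i\le L$. The safe set $\mathcal X_1$ excludes only the obstacle $o=(L-1,L)$.

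**Proposition 1.** This problem belongs to $\mathcal P(11L,9)$. If $M<L$, then for every $N\ge M$, HC-MPC with $m=1$ started at $(0,L)$ never passes the point $o-Me_1$.

In contrast, for $N\ge M+(1+11L)\ln(11L)$, the bound (11) is at least

$$1-\frac{10\ln(1+11L)}{M-1}.$$

For $L=10^4$, applying one input per plan fails for every $M<10^4$. The same optimization problem with the rule of Theorem 2(ii) and $M=234$ reaches the origin at no more than twice the optimal cost.

## VII. Conclusion

Under cost controllability and a bounded cost of tightening, the benefit of a long relaxed tail depends on when the constrained window is advanced. In the worst case, advancing it at every step requires a window proportional to the task length, and advancing it periodically requires one proportional to the square root of that length. Advancing it at selected low-cost steps requires a logarithmic window, which is optimal. For convex quadratic problems a constant window suffices.

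The exact threshold in the convex case, the best prediction horizon, and the effect of disturbances are not determined here.

## Appendix

### A. Relaxed Dynamic Programming Proofs

#### 1) Proof of Lemma 1

Bound the first term of (3) from below by $V_N^M(x_{k_{i+1}})$ and sum over $i$. This gives $\alpha J_\infty(x_0)\le V_N^M(x_0)$. The other inequalities in (4) follow from $V_N^M\le V_\infty$ and safety of the trajectory. Finally,

$$\sum_{k\ge1}\sigma(x_k)\le J_\infty(x_0)\le\gamma\sigma(x_0)/\alpha.\qquad\blacksquare$$

#### 2) Proof of Lemma 2

We use the equivalence

$$R_j\le\gamma(R_{j-1}-R_j)\iff R_j\le\rho R_{j-1}. \tag{17}$$

Take a minimizer of $V_n^n(y)$, $y\in\mathcal X_1$, with states $y_j$ and partial costs $c_j$. Put $R_j=V_\infty(y)-c_j$. Then

$$R_j\le V_\infty(y_j)\le\gamma\sigma(y_j)\le\gamma(R_{j-1}-R_j),$$

so $R_n\le\rho^nV_\infty(y)$. Assumptions 2 and 3 now give

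$$V_\infty(y)\le V_n^0(y)+(\kappa+\gamma\rho^n)\sigma(y),$$

which also holds for $n=0$. Apply this at $y=x(j)$ with $n=N-j\ge N-M$. Since $V_{N-j}^0(x(j))\le W-s_j$ and $\sigma(x(j))\le\lambda_j$, we obtain the second bound in (5). The first follows from Assumption 2.

Replacing the plan after step $j$ by any safe trajectory is feasible in (2). Hence $W-s_j\le V_\infty(x(j))\le\gamma\lambda_j$. Applying (17) to $R_j=W-s_j$ proves (6). $\blacksquare$

### B. Upper-Bound Proofs

For Theorems 1 and 2, Lemma 1 reduces the claim to

$$V_\infty(x(m))+\alpha s_m\le W. \tag{18}$$

#### 1) Proof of Theorem 1

(i) Let $\lambda=\min_{m\le j\le M}\lambda_j$, attained at $j$. The plan is safe up to step $j$, so (5) gives

$$V_\infty(x(m))\le s_j-s_m+V_\infty(x(j))\le W-s_m+\kappa_N\lambda.$$

By (6) and Bernoulli's inequality, $(1+\frac{m-1}{\gamma})(W-s_{m-1})\le W$. Thus

$$s_{m-1}\ge\frac{m-1}{\gamma}(W-s_{m-1})\ge\frac{(m-1)(M-m+1)}{\gamma}\lambda.$$

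Since $s_m\ge s_{m-1}+\lambda$, the value (8) satisfies $\kappa_N\lambda\le(1-\alpha)s_m$. This proves (18).

(ii) By continuity, there are $\beta\in(0,1)$ and $\kappa'>\kappa$ such that (7), with decrement $\beta/\kappa'$ in place of $1/\kappa$, produces $r'_M<\beta$. Take $N$ with $\kappa_N\le\kappa'$. We show that

$$E:=s_1+V_\infty(x(1))-W\le\beta s_1,$$

which is (18) with $\alpha=1-\beta$. If $s_1=0$, this follows from (5). Otherwise divide all costs by $s_1$ and suppose that $E>\beta$.

Put $R_j=s_1+V_\infty(x(1))-s_j$, so that $R_j\le V_\infty(x(j))$ for $1\le j\le M$. The first bound in (5) gives $R_1\le\gamma$ and, for $j\ge2$, $R_j\le\rho R_{j-1}$. The second gives $E\le\kappa'\lambda_j$, and hence $R_j\le R_{j-1}-\beta/\kappa'$. By induction, $R_M\le r'_M<\beta$. But $s_M\le W$ implies $R_M\ge E$, a contradiction. $\blacksquare$

#### 2) Proof of Theorem 2

If $W=0$, then $m=1$ satisfies both (10) and (18). Otherwise normalize $W=1$. By (6), $s_1\ge1/(1+\gamma)$.

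(i) Suppose that (10) fails for all $j\le M$. Since $\lambda_j=s_j-s_{j-1}$,

$$(\gamma+\alpha)s_j>1+\gamma s_{j-1},\qquad(\kappa_N-1+\alpha)s_j>\kappa_Ns_{j-1}.$$

By induction, $s_j>a_j$ for $1\le j\le M$, where (9) is evaluated with $\kappa_N$. Thus $s_M>a_M=1=W$, which is impossible. Hence (10) holds for some $m$, and (5) yields (18).

(ii) We have

$$\prod_{j=2}^M\frac{s_{j-1}}{s_j}=\frac{s_1}{s_M}\ge\frac1{1+\gamma}.$$

Some factor is at least $(1+\gamma)^{-1/(M-1)}$. Therefore $\lambda_m/s_m\le1-(1+\gamma)^{-1/(M-1)}$, and (5) gives (18). The inequality in (11) follows from $1-e^{-t}\le t$. $\blacksquare$

#### 3) Proof of Theorem 3

(i) Whenever step 3 is executed, the $k$th block of the selected residue class lies in $\{t_{k-1}+1,\dots,t_{k-1}+M\}$. For $k=1$, it ends no later than $Pw\le M$. For $k\ge2$, it ends $(P+1)w-1\le M$ steps after the first element of $I_{k-1}$. As $t_{k-1}+M<N$, the block $I_k$ exists and has $w$ elements. Only steps constrained to $\mathcal X_1$ are applied, so the run is safe.

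Represent a trajectory by $z=(z_1,\dots,z_N)$, where $z_t=Cx_{t-1}+Du_{t-1}$. Its cost is $\|z\|^2$. Write $\|z\|_I$ for the norm of the components indexed by $I$.

Let $K_k$ be the set of sequences generated by admissible inputs that agree with those applied before time $t_k$, keep the state in $\mathcal X_1$ through time $\min\{N,t_k+M\}$, and keep it in $\mathcal X_2$ through time $N$. These sets are convex, and $K_k\subseteq K_{k-1}$. The applied past followed by the $k$th plan is the element $z^k$ of least norm in $K_k$. For $i<k$, optimality of $z^i$ gives $\langle z^i,z^k-z^i\rangle\ge0$, and so

$$\|z^k-z^i\|^2\le\|z^k\|^2-\|z^i\|^2. \tag{19}$$

Put $\Delta_k=\|z^k\|^2-\|z^{k-1}\|^2$. At time $t_k$, the remainder of the old plan costs at least $V^0_{N-t_k}(x_{t_k})$, and the new plan costs at most $V^{N-t_k}_{N-t_k}(x_{t_k})$. Assumption 3 and the choice of $t_k$ give

$$\Delta_k\le\kappa\sigma(x_{t_k})\le\kappa|z^{k-1}_{t_k}|^2\le\frac\kappa w\|z^{k-1}\|_{I_k}^2.$$

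By (19), $\|z^{k-1}\|_{I_k}\le\|z^k\|_{I_k}+\sqrt{\Delta_k}$. Let $z$ be the sequence finally realized, which is the last of the $z^k$. It agrees with $z^k$ on $I_k$, because any further replanning occurs after that block. Hence

$$\left(\sqrt{w/\kappa}-1\right)\sqrt{\Delta_k}\le\|z\|_{I_k}.$$

Let $I$ be the union of the blocks used, and let $\Delta=\sum_k\Delta_k=\|z\|^2-\|z^0\|^2$. Square the last inequality, sum over the disjoint blocks, and apply (19) to $z$ and $z^0$:

$$\left(\sqrt{w/\kappa}-1\right)\sqrt\Delta\le\|z\|_I\le\|z^0\|_I+\sqrt\Delta.$$

Step 1 ensures $\|z^0\|_I^2\le\|z^0\|^2/P$. Since $w>4\kappa$, it follows that $\Delta\le\eta\|z^0\|^2$, which is (13).

(ii) Let $W=V_N^M(x_0)$ and $E_t=W-\alpha S_t$. If the restart condition fails for all $t\le N$, then

$$E_t<\gamma\sigma(x_t)\le\frac\gamma\alpha(E_{t-1}-E_t).$$

Thus $E_N<(1+\alpha/\gamma)^{-N}W$. By (14), $S_N>(1+\eta)W$, contradicting (13). At the restart time, Assumption 2 gives $V_\infty(x_t)+\alpha S_t\le W$, and Lemma 1 applies. $\blacksquare$

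### C. Lower-Bound Proofs

#### 1) Graph systems

Take a directed graph of bounded out-degree in which every node has a successor. It has a goal of weight zero whose only successor is itself, positive weights on all other nodes, and a set of safe nodes containing the goal.

Place the nodes at distinct points of $\mathbb R^2$ so that $\sigma(v)=|v|^2$ is the weight of $v$. Let an input from a finite set select the outgoing edge, and charge the weight of the node entered. Take $\mathcal X_2$ to be all nodes and $\mathcal X_1$ the safe ones. We call this a *graph system*. If it satisfies Assumption 2, it also satisfies Assumption 1.

A finite graph with unit weights off the goal also has a convex quadratic *lift*. The state is $(y,\xi)$, with both vectors indexed by the non-goal nodes. The input is indexed by the edges leaving these nodes. Set

$$y_v^+=\sum_{e\text{ into }v}u_e,\qquad \xi_v^+=y_v-\sum_{e\text{ out of }v}u_e,$$

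$$\mathcal U=\{u\ge0:\mathbf1^\top u\le1\},\qquad\mathcal X_2=\{(y,0):y\ge0,\ \mathbf1^\top y\le1\}.$$

The set $\mathcal X_1$ additionally requires $y_v=0$ at unsafe nodes. Take $\sigma=(\mathbf1^\top y)^2$ and $l=(\mathbf1^\top y^+)^2$. Admissible trajectories split the initial mass along paths of the graph, and mass disappears at the goal.

Let $d_2(v)$ be the least number of non-goal nodes entered on a path from $v$ to the goal. Define $d_1(v)$ in the same way for safe paths.

**Lemma 3.** If $\kappa$ is an integer and $d_1\le\min\{\gamma,d_2+\kappa\}$ at every safe node, the lift belongs to $\mathcal Q(\gamma,\kappa)$.

*Proof.* Put $F_i(t)=\sum_{v:\,d_i(v)\ge t}y_v$. Shortest paths minimize the remaining mass at all times simultaneously. Therefore

$$V_n^0=\sum_{t=1}^nF_2(t)^2,\qquad V_n^n=\sum_{t=1}^nF_1(t)^2.$$

We have $F_1(t)\le\mathbf1^\top y$ for all $t$, $F_1(t)=0$ for $t>\gamma$, and $F_1(t)\le F_2(t-\kappa)$ for $t>\kappa$. These give Assumptions 2 and 3. Safe shortest paths give invariance, compactness gives attainment, and $\mathbf1^\top y$ is the $1$-norm of the state on $\mathcal X_2$. $\blacksquare$

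**Lemma 4.** Suppose that the non-goal nodes form a rooted tree. At certain nodes of depth less than $T$, called hubs, one of $b$ outgoing branches is declared *open*, independently and uniformly. Suppose that the choice at a hub affects only the safety of nodes more than $M$ levels below it. A safe controller with constraint horizon $M$, started at the root, enters an open branch during the first $T$ steps with probability at most $T/b$. In the lift, started with unit mass at the root, the same bound holds for the expected mass that does so.

*Proof.* At time $t$, the state, or all remaining mass, is at depth $t$ unless it has reached the goal. The observations so far concern nodes of depth at most $t+M$. By induction on $t$, the input $u_t$ is therefore independent of the choices at hubs of depth at least $t$. The probability, or expected mass, entering open branches in that step is at most $1/b$. Sum over $t<T$. $\blacksquare$

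#### 2) Proof of Theorem 4

(i) By continuity, choose $E\in(1,\kappa]$ such that (7), with decrement $E/\kappa$, produces $r'_M>E$. Take a safe chain $v_1\to\dots\to v_M$ with a loop at $v_1$ and weights

$$\sigma(v_1)=1,\qquad\sigma(v_j)=r'_{j-1}-r'_j\quad(j\ge2).$$

The node $v_M$ leads to a safe exit of weight $r'_M$ and an unsafe exit of weight $r'_M-E$. Both exits lead to the goal.

Then $V_\infty(v_j)=r'_j\le\gamma\sigma(v_j)$, using (17) for $j\ge2$. Replacing the unsafe exit by the safe one adds $E\le\kappa\sigma(v_j)$. Thus Assumptions 2 and 3 hold.

A plan from $v_1$ that does not begin with the loop enters an exit at step $M$. That exit must be safe, so the plan costs $\gamma$. Looping once and then heading for the unsafe exit is feasible and costs at most $1+\gamma-E<\gamma$. Every minimizer therefore begins with the loop.

(ii) Put $\theta=1+(m-1)/(\kappa-1)$. Take a safe node $v$ of weight $\theta$ on a directed cycle of length $m$, whose other nodes are safe and have weight one. From $v$, a chain of $M-m$ further safe nodes of weight $\theta$ leads to an unsafe node of weight one, and then to the goal. Let $H(v')$ be the least cost from $v'$ to the goal in this graph.

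From each safe node $v'$ on the cycle or chain, add an edge to a new safe escape node of weight $H(v')+\kappa\sigma(v')$, which leads to the goal. Any path from $v'$ containing the unsafe node costs at least $H(v')$, so the escapes give Assumption 3. Moreover, $\sigma(v')\ge1$ and

$$H(v')\le m-1+(M-m+1)\theta=M+\frac{(m-1)(M-m+1)}{\kappa-1}\le\gamma-\kappa.$$

This gives Assumption 2.

From $v$, going around the cycle once and then along the chain postpones the unsafe node to step $M+1$. This plan is feasible and costs at most $m-1+\theta+H(v)$. A feasible plan that does not first complete the cycle must escape within $M$ steps. Escaping from $v$ or the chain costs $H(v)+\kappa\theta$, which is larger because $(\kappa-1)\theta>m-1$. Escaping from another node of the cycle costs $m-1+\theta+H(v)+\kappa$, which is also larger. Every minimizer thus returns to $v$ after $m$ steps.

(iii) Use the chain and loop from (i) with unit weights. From $v_M$, provide two routes to the goal, one through a single unsafe node and one through three safe nodes. By Lemma 3, the lift belongs to $\mathcal Q(M+2,2)\subseteq\mathcal Q(\gamma,\kappa)$.

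Start with unit mass at $v_1$. In every feasible plan, all mass survives $M+1$ steps. Mass that does not initially loop must take the safe route, and also survives step $M+2$. Sending all mass once around the loop and then through the unsafe node costs exactly $M+1$. For $N\ge M+2$, every minimizer therefore leaves the state unchanged in its first step. $\blacksquare$

#### 3) Proof of Theorem 5

(i) Fix $\alpha\in(\alpha_M(\gamma,\kappa),1)$. The sequence (9) satisfies $0=a_0<\dots<a_M<1$ and

$$1-\alpha a_j\le\gamma(a_j-a_{j-1}),\qquad(1-\alpha)a_j\le\kappa(a_j-a_{j-1}) \tag{20}$$

for $1\le j\le M$. Set $a_{M+1}=1$.

Construct a tree recursively. The root is a safe hub of weight one and *scale* one. A hub of scale $\omega$ starts $b$ branches, each a chain of $M+1$ nodes followed by the goal. The $j$th node has weight $\omega(a_j-a_{j-1})$. For $j\le M$, it is itself a safe hub, of scale $\omega(1-\alpha a_j)$. The last node is safe on one branch, the open one, and unsafe on the others.

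The open branch of a hub costs exactly the scale of that hub. The first inequality in (20) thus gives Assumption 2.

For Assumption 3, consider a finite path from a hub that contains an unsafe node. If the branch of that node starts at a hub on the path, take the open branch of that hub instead. This gives a safe path of the same length and cost. Otherwise, the path starts at the $j$th node of a branch issued by a hub of scale $\omega$, and follows that branch to its end, at cost $\omega(1-a_j)$. By (20), the open branch of the starting node costs

$$\omega(1-\alpha a_j)\le\omega(1-a_j)+\kappa\omega(a_j-a_{j-1}).$$

Truncating it, or continuing at the goal, proves Assumption 3. Both assumptions are immediate at safe last nodes and at the goal.

A safe path that avoids open branches visits only hubs. In each step its scale falls by $\alpha$ times the running cost. That cost is at least $1/\gamma$ times the new scale, so the scale after $T$ steps is at most $(1+\alpha/\gamma)^{-T}$.

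Choose the open branches randomly at depths below $T$ and arbitrarily elsewhere. By Lemma 4,

$$\mathbb EJ_\infty\ge\left(1-\frac Tb\right)\frac{1-(1+\alpha/\gamma)^{-T}}{\alpha}.$$

At least one of the finitely many choices satisfies this bound with the expectation taken only over the controller. At the root, $V_\infty\le1$ for every choice. Letting $b\to\infty$ and then $T\to\infty$ excludes every guarantee larger than $\alpha$. Finally, let $\alpha$ decrease to $\alpha_M(\gamma,\kappa)$.

(ii) Put $\beta=\max\{0,1-\kappa/M\}$ and $c=\lceil\beta T\rceil+\kappa+1$. We construct a tree with unit weights whose root is a safe hub. Each branch is a chain followed by the goal, and its *label* is the depth of its last node.

Branches from the root have label $c$. Branches from a hub lying on a branch with label $e$ have label $e+\kappa$. A hub of depth less than $T$ starts $b$ branches. Their first $M$ nodes, or all their nodes if there are fewer, are safe hubs. Their rem
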